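# THE LITTLE-o RATE OF THE KRASNOSEL'SKIĬ–MANN ITERATION AND THE GEOMETRY OF THE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Krasnosel'skiĭ–Mann iteration for a nonexpansive mapping with a fixed point, with relaxation parameters $\alpha_k\in[0,1]$ such that $\sigma_k=\sum_{i\le k}\alpha_i(1-\alpha_i)\to\infty$. Its residual is $O(1/\sqrt{\sigma_k})$ in every Banach space and $o(1/\sqrt{\sigma_k})$ in Hilbert spaces. We prove that the little-o rate fails in $\ell^p(Y)$, $1<p<\infty$, whenever $Y$ is not uniformly convex. In particular, it fails for some uniformly smooth norms arbitrarily close to the norm of $\ell^2$. It also fails in every infinite-dimensional Banach space after an equivalent renorming, and there is a reflexive space in which the residual can have the exact order $1/\sqrt{\sigma_k}$. In these results the parameters are prescribed, and the mapping depends on them and acts on a bounded closed convex set. On the positive side, for a constant parameter in a 2-uniformly smooth space, the little-o rate holds in the sense of logarithmic density.

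2020 *Mathematics subject classification*: primary 47H09; secondary 46B03, 46B20, 47J26.

*Keywords and phrases*: Krasnosel'skiĭ–Mann iteration, convergence rate, uniform convexity, uniform smoothness, renorming.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $X$, and let $T:C\to C$ be a nonexpansive mapping whose fixed point set $\mathrm{Fix}(T)$ is nonempty. The Krasnosel'skiĭ–Mann (KM) iteration looks for a point of $\mathrm{Fix}(T)$ by choosing $x_0\in C$ and setting

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k,\qquad k=0,1,2,\ldots, \tag{1.1}$$

with $\{\alpha_k\}\subset[0,1]$. Put $\sigma_k:=\sum_{i=0}^k\alpha_i(1-\alpha_i)$, and call $\{\alpha_k\}$ *admissible* if $\sigma_k\to\infty$. The speed of (1.1) is measured by the residual $\|x_k-Tx_k\|$.

Baillon and Bruck [1], for constant parameters, and Cominetti *et al.* [4], for all admissible ones, proved that the residual is $O(1/\sqrt{\sigma_k})$ in every normed space. The constant in [4] is optimal [2]. In Hilbert spaces each individual orbit satisfies the stronger estimate

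$$\lim_{k\to\infty}\sqrt{\sigma_k}\,\|x_k-Tx_k\|=0. \tag{1.2}$$

This was shown by Davis and Yin [5] for parameters bounded away from $0$ and $1$, and by Matsushita [11, Theorem 3.1] for all admissible parameters. A stochastic version, again in Hilbert spaces, was recently given in [3].

Since the big-O rate holds for every norm, it is natural to ask what (1.2) requires of the norm. The right shift on $\ell^1$ violates (1.2), as one sees from the formula in [4, Section 2.4]. On the other hand, (1.2) holds in finite dimensions and for linear mappings on reflexive spaces (Remark 2.2). One might therefore expect reflexivity, or at least smoothness and closeness to a Hilbert norm, to be enough.

We show that this is false. For each admissible sequence we construct nonexpansive self-mappings of bounded closed convex sets, each with a fixed point, which give the following conclusions.

- If $1<p<\infty$ and $Y$ is not uniformly convex, then (1.2) fails in $\ell^p(Y)$ (Theorem 3.3). In this class of spaces, therefore, the little-o rate implies uniform convexity.
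- It fails for some uniformly smooth, locally uniformly convex norms arbitrarily close to the norm of $\ell^2$ (Corollary 3.4).
- In the reflexive space $(\bigoplus_n\ell^\infty_n)_2$, the residual can be at least $1/(256\sqrt{\sigma_k})$ for all large $k$ (Theorem 3.5).
- Every infinite-dimensional Banach space has an equivalent norm for which (1.2) fails (Theorem 4.1).

Part of the little-o rate does survive under smoothness alone. If $X$ is 2-uniformly smooth and $\alpha_k=\alpha\in(0,1)$, then $\sum_{k\le n}\|x_k-Tx_k\|^2=o(\log n)$ (Theorem 5.2).

The examples work as follows. A slow rotation produces a residual of order $1/\sqrt{\sigma_k}$ at one time scale. In a Hilbert space it also reduces the distance to a fixed point, which is why it cannot be repeated indefinitely with the same radius. Inside an almost flat piece of a sphere, that reduction almost disappears. We construct a nonexpansive mapping which carries the orbit from one such piece to the next and restores the radius of rotation each time. The idea of moving ever more slowly through infinitely many directions with little loss of norm goes back to Genel and Lindenstrauss [7] and Hundal [8], who used it to disprove strong convergence.

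Section 2 contains notation and two lemmas on sequences. Sections 3, 4 and 5 deal with $\ell^p$-sums, equivalent norms and smooth spaces, respectively.

## 2. Preliminaries

We write $\mathbb N$ for the nonnegative integers, $\mathbb T$ for the unit circle in $\mathbb C$, and $\ell^\infty_n$ for $\mathbb R^n$ with the maximum norm. The $\ell^p$-sum of spaces $B_j$ is $(\bigoplus_jB_j)_p$, and $\ell^p(Y)$ is the $\ell^p$-sum of countably many copies of $Y$. All spaces, including $\mathbb C$, are regarded as real.

A Banach space is said to be:

(i) *uniformly convex* if $\|a_n-b_n\|\to0$ whenever $\|a_n\|,\|b_n\|\le1$ and $\|a_n+b_n\|\to2$;

(ii) *2-uniformly smooth* if $\frac12\|\cdot\|^2$ has a Lipschitz continuous Fréchet derivative.

**Lemma 2.1** [4, Theorem 1]. *If $C$ is a bounded convex subset of a normed space and $T:C\to C$ is nonexpansive, then (1.1) satisfies $\|x_k-Tx_k\|\le\operatorname{diam}(C)/\sqrt{\pi\sigma_{k-1}}$ whenever $\sigma_{k-1}>0$.*

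**Remark 2.2.** Let $\{\alpha_k\}$ be admissible and $u\in\mathrm{Fix}(T)$. Restart the iteration at $x_l$ in the invariant set $\{x\in C:\|x-u\|\le\|x_l-u\|\}$. Lemma 2.1 gives

$$\limsup_{k\to\infty}\sqrt{\sigma_k}\,\|x_k-Tx_k\|\le2\|x_l-u\|/\sqrt\pi .$$

Hence (1.2) holds if $x_k\to u$ in norm. This happens in finite dimensions, because every cluster point $u$ is fixed and $\|x_k-u\|$ is nonincreasing. It also happens for a linear nonexpansive mapping of a reflexive space. Indeed, the mean ergodic theorem gives $X=\mathrm{Fix}(T)\oplus\overline{(I-T)X}$, and orbits starting in the second summand tend to zero by Lemma 2.1 and density.

Until the end of Section 4, an admissible sequence $\{\alpha_k\}$ is fixed. We call a nonnegative sequence $\{s_k\}$ *negligible* if $\sum_k\alpha_ks_k<\infty$ and $\sqrt{\sigma_k}\,s_k\to0$.

**Lemma 2.3.** *Let $0<c\le1$, and let $m_{i,k}\ge0$ satisfy $m_{-1,k}=0$ and*

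$$m_{i,k+1}\le(1-c\alpha_k)m_{i,k}+\alpha_km_{i-1,k}\qquad(0\le i\le j,\ k\in\mathbb N).$$

*Then $\{m_{j,k}\}_k$ is negligible.*

**Proof.** The sum $W_k:=\sum_{i=0}^j(c/2)^im_{i,k}$ satisfies $W_{k+1}\le(1-c\alpha_k/2)W_k$. Thus $\sum_k\alpha_kW_k\le2W_0/c$ and $W_k\le W_0\exp(-c\sigma_{k-1}/2)$. ∎

Let $n_k$ be the least even integer with $n_k\ge\max\{4,2\pi\sqrt{2\sigma_k}\}$, and put $\omega_k:=\exp(2\pi\mathrm i/n_k)$. Then $\omega_k\to1$ and $\sigma_k|1-\omega_k|^2\to1/2$.

**Lemma 2.4.** *Let $\{s_k\}$ be negligible, and let $e_k,f_k:\mathbb T\to\mathbb C$ be continuous functions with*

$$e_{k+1}=(1-\alpha_k)e_k+\alpha_kf_k,\qquad|f_k(\omega)-\omega e_k(\omega)|\le s_k\quad(\omega\in\mathbb T).$$

*If $|e_k(1)|\to M$, then $\liminf_k\sqrt{\sigma_k}\,|e_k(\omega_k)-f_k(\omega_k)|\ge M/2$.*

**Proof.** We have $|1-\alpha_i+\alpha_i\omega|^2=1-\alpha_i(1-\alpha_i)|1-\omega|^2\in[0,1]$. The product of these numbers over $l\le i<k$ is at least $1-\sigma_k|1-\omega|^2$. Therefore, for fixed $l$ and large $k$,

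$$|e_k(\omega_k)|\ge(1-\sigma_k|1-\omega_k|^2)^{1/2}|e_l(\omega_k)|-\sum_{i\ge l}\alpha_is_i .$$

Letting $k\to\infty$ and then $l\to\infty$ gives $\liminf_k|e_k(\omega_k)|\ge M/\sqrt2$. Now use $|e_k(\omega)-f_k(\omega)|\ge|1-\omega||e_k(\omega)|-s_k$. ∎

## 3. Krasnosel'skiĭ–Mann iteration in $\ell^p$-sums

Fix $1<p<\infty$, and set $q:=p/(p-1)$ and $\delta:=1/(8pq)$. Write the elements of $\mathbb R\times\mathbb C^d$ as $b=(m,e)$, and let $|e|$ be the largest modulus of a coordinate of $e$. For $\gamma\in[1/2,1]$, call a norm $N$ on this space *$\gamma$-flat* if

$$|m|\le N(m,e)\le\gamma^{-1}\max\{|m|,|e|\}. \tag{3.1}$$

Let $K:=\{(m,e):|e|\le\delta m\}$ and $z:=(1,(\delta,\ldots,\delta))$. For $s\ge0$ and $b=(m,e)\in K$, define

$$G(s,b):=\frac{m^{p-1}b+s^pz}{(m^p+s^p)^{1/q}},\qquad G(0,0):=0 .$$

The first coordinate of $G(s,b)$ is $\rho:=(m^p+s^p)^{1/p}$, and the others have modulus at most $\delta\rho$. So $G$ is continuous and takes values in the convex cone $K$. Also $G(0,b)=b$ and $G(s,mz)=\rho z$. The construction rests on the following inequality.

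**Lemma 3.1.** *If $N$ is $\gamma$-flat, then, for $s,s'\ge0$ and $b,b'\in K$,*

$$N(G(s,b)-G(s',b'))^p\le\gamma^{-p}|s-s'|^p+N(b-b')^p .$$

**Proof.** By continuity we may assume that $s,s',m,m'>0$. Let a dot denote differentiation along the segment joining $(s,b)$ and $(s',b')$. It is enough to prove that

$$N(\dot G)^p\le\gamma^{-p}|\dot s|^p+N(\dot b)^p. \tag{3.2}$$

Put $c:=m/\rho$ and $t:=s/\rho$, so that $c^p+t^p=1$ and $G=c^{p-1}b+t^{p-1}sz$. Since $c^{p-1}\dot c=-t^{p-1}\dot t$ and $\rho\dot t=c^{p-1}(c\dot s-t\dot m)$,

$$\dot G=c^{p-1}\dot b+t^{p-1}v,\qquad v:=\dot sz+(p-1)c^{p-1}(c\dot s-t\dot m)(z-b/m).$$

The vector $z-b/m$ has first coordinate $0$, and its other coordinates have modulus at most $2\delta$. Hence $v$ has first coordinate $\dot s$, and its other coordinates have modulus at most

$$\delta|\dot s|+2\delta(p-1)(|\dot s|+t|\dot m|)\le\frac1{2q}\max\{|\dot s|,t|\dot m|\}.$$

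By (3.1) and $\gamma\ge1/2$, either $N(v)\le\gamma^{-1}|\dot s|$ or $N(v)\le tN(\dot b)/q$. In the first case (3.2) follows from Hölder's inequality, because $(c^{p-1})^q+(t^{p-1})^q=1$. In the second case,

$$N(\dot G)\le\big((1-t^p)^{1/q}+t^p/q\big)N(\dot b)\le N(\dot b).\qquad∎$$

We now define the mapping. Its data are numbers $\lambda_j\in[0,1)$ for $j\ge0$ and, for each $j\ge1$:

- a space $B_j=\mathbb R\times\mathbb C^{d_j}$ with a $\gamma_j$-flat norm $N_j$;
- an isometry $R_j$ of $B_j$ which fixes the real coordinate and multiplies each complex coordinate by an element of $\mathbb T$, called its *multiplier*.

Let $B_0:=\mathbb R$, with $K=[0,\infty)$, $N_0=|\cdot|$ and $R_0=I$. Put $\bar\lambda_j:=(1-\lambda_j^p)^{1/p}$ and

$$Z:=\Big(\bigoplus_{j\ge0}B_j\Big)_p,\qquad C:=\{x=(b_j)\in Z:\ \|x\|\le1,\ b_j\in K\text{ for all }j\}.$$

For $x\in C$ with $b_j=(m_j,e_j)$, define

$$(Tx)_0:=\bar\lambda_0b_0,\qquad(Tx)_j:=G(\gamma_j\lambda_{j-1}m_{j-1},\ \bar\lambda_jR_jb_j)\quad(j\ge1). \tag{3.3}$$

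By Lemma 3.1 and (3.1),

$$\|Tx-Tx'\|^p\le\sum_{j\ge0}\big(\lambda_j^p|m_j-m_j'|^p+\bar\lambda_j^pN_j(b_j-b'_j)^p\big)\le\|x-x'\|^p .$$

Since $T0=0$, it follows that $T$ is a nonexpansive self-mapping of the bounded closed convex set $C$.

Run (1.1) from $x_0:=(1,0,0,\ldots)$, and let $m_{j,k}\in[0,1]$ be the real coordinate of the $j$th block of $x_k$. Then

$$m_{j,k+1}=(1-\alpha_k)m_{j,k}+\alpha_k\big((\bar\lambda_jm_{j,k})^p+(\gamma_j\lambda_{j-1}m_{j-1,k})^p\big)^{1/p}, \tag{3.4}$$

where the term involving $m_{j-1,k}$ is absent for $j=0$. For a complex coordinate of $B_j$ with multiplier $\omega$, denote its values at $x_k$ and $Tx_k$ by $e_{j,k}(\omega)$ and $f_{j,k}(\omega)$.

The numbers $m_{j,k}$, $e_{j,k}(\omega)$ and $f_{j,k}(\omega)$ are continuous functions of $\omega$, $\lambda_0,\ldots,\lambda_j$ and $\gamma_1,\ldots,\gamma_j$, and they depend on no other data. They are defined for every $\omega\in\mathbb T$, as one sees by using the norm $\max\{|m|,|e|\}$. We may therefore choose the numerical parameters first and the spaces afterwards.

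Say that *stage $j$ is reached* if $\lambda_0,\ldots,\lambda_{j-1}\in(0,1)$ and $\gamma_1,\ldots,\gamma_j\in[1/2,1)$ have been chosen so that $\sup_km_{j,k}>1/2$ when $\lambda_j=0$. Stage $0$ is reached without making any choice.

**Lemma 3.2.** *Suppose that stage $j$ is reached.*

(i) *If $j\ge1$, there is an integer $k_j$ such that, when $\lambda_j=0$, every $k\ge k_j$ satisfies*

$$\sqrt{\sigma_k}\,|e_{j,k}(\omega_k)-f_{j,k}(\omega_k)|>\delta/4. \tag{3.5}$$

(ii) *Let $I_j$ be any finite set of integers $k\ge k_j$, with $I_0=\emptyset$. Then $\lambda_j$ and $\gamma_{j+1}$ can be chosen so that (3.5) holds for $k\in I_j$ and stage $j+1$ is reached.*

**Proof.** (i) By (3.4) and Lemma 2.3 with $c=\min_{i<j}(1-\bar\lambda_i)$, the sequence $s_k:=m_{j-1,k}$ is negligible. Lemma 3.1, with $s'=0$ and the 1-flat norm $\max\{|m|,|e|\}$, gives $|f_{j,k}(\omega)-\omega e_{j,k}(\omega)|\le s_k$. Since $G(s,mz)=\rho z$, induction gives $e_{j,k}(1)=\delta m_{j,k}$. This sequence is nondecreasing, and its limit exceeds $\delta/2$. Lemma 2.4 now applies.

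(ii) Take $l$ such that $m_{j,l}>1/2$ when $\lambda_j=0$. By continuity, we can choose $\lambda=\lambda_j>0$ small and $\gamma=\gamma_{j+1}<1$ close to $1$ so that (3.5) holds on $I_j$ and

$$\gamma\bar\lambda m_{j,l}-\lambda>1/2. \tag{3.6}$$

Set $\lambda_{j+1}=0$, and write $a_k:=m_{j,k}$, $\mu_k:=m_{j+1,k}$ and $\rho_k:=(\mu_k^p+(\gamma\lambda a_k)^p)^{1/p}$. Then $\mu_k\le\rho_k\le\mu_k+\lambda$. By (3.4) and convexity,

$$(\mu_{k+1}+\lambda)^p-(\mu_k+\lambda)^p\ge p(\mu_k+\lambda)^{p-1}\alpha_k(\rho_k-\mu_k)\ge\alpha_k(\rho_k^p-\mu_k^p)=\alpha_k(\gamma\lambda a_k)^p .$$

Also $a_{k+1}\ge(1-\alpha_k(1-\bar\lambda))a_k$ and $p\bar\lambda^p(1-\bar\lambda)\le1-\bar\lambda^p=\lambda^p$, so

$$\bar\lambda^p(a_k^p-a_{k+1}^p)\le p\bar\lambda^p(1-\bar\lambda)\alpha_ka_k^p\le\alpha_k(\lambda a_k)^p .$$

Thus $(\mu_k+\lambda)^p+(\gamma\bar\lambda a_k)^p$ is nondecreasing in $k$. Lemma 2.3 gives $a_k\to0$. Hence $\lim_k\mu_k\ge\gamma\bar\lambda a_l-\lambda>1/2$, by (3.6). ∎

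Later choices do not affect (3.5), so Lemma 3.2 can be applied for $j=0,1,2,\ldots$ in turn.

**Theorem 3.3.** *Let $Y$ be a Banach space which is not uniformly convex, let $1<p<\infty$ and let $\{\alpha_k\}$ be admissible. Then there are a bounded closed convex set $C\subset\ell^p(Y)$, a nonexpansive mapping $T:C\to C$ with a fixed point, and $x_0\in C$ such that (1.1) satisfies*

$$\limsup_{k\to\infty}\sqrt{\sigma_k}\,\|x_k-Tx_k\|>0 .$$

**Proof.** There is $\tau>0$ such that, for every $\gamma\in[1/2,1)$, some $a,b$ in the unit ball of $Y$ satisfy $\|a-b\|\ge2\tau$ and $\|a+b\|\ge2\gamma$. The vectors $y:=(a+b)/\|a+b\|$ and $v:=(a-b)/\|a+b\|$ then satisfy

$$\|y\|=1,\qquad\|v\|\ge\tau,\qquad\|y\pm v\|\le\gamma^{-1}. \tag{3.7}$$

Apply Lemma 3.2 repeatedly, letting $I_j$, for $j\ge1$, consist of one integer $k\ge\max\{k_j,j\}$. For this $j$ and $k$, put $n:=n_k$ and $\omega:=\omega_k$, and take $y,v$ as in (3.7) with $\gamma=\gamma_j$. On $B_j:=\mathbb R\times\mathbb C$ define

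$$N_j(m,e):=\Big(\frac1n\sum_{l=1}^n\|my+\operatorname{Re}(\omega^le)v\|^p\Big)^{1/p},\qquad R_j(m,e):=(m,\omega e).$$

The mapping $R_j$ preserves $N_j$. Since $n$ is even, $N_j(m,-e)=N_j(m,e)$. By convexity, $N_j(m,e)\ge N_j(m,0)=|m|$ and

$$N_j(m,e)\ge N_j(0,e)\ge\frac\tau n\sum_{l=1}^n|\operatorname{Re}(\omega^le)|\ge\frac\tau2|e|, \tag{3.8}$$

where the last step uses $|\cos\theta|\ge\cos^2\theta$. If $|m|,|r|\le1$, then $my+rv$ lies in the convex hull of the four vectors $\pm y\pm v$. Hence $N_j$ is a $\gamma_j$-flat norm.

Each $B_j$ embeds linearly and isometrically in a finite $\ell^p$-sum of copies of $Y$. So $Z$ embeds in the same way in $\ell^p(Y)$. For the mapping (3.3), inequalities (3.5) and (3.8) give $\sqrt{\sigma_k}\|x_k-Tx_k\|\ge\tau\delta/8$ for every $k$ in the infinite set $\bigcup_jI_j$. ∎

**Corollary 3.4.** *For every $\varepsilon>0$ there is a 2-uniformly smooth and locally uniformly convex norm $\|\cdot\|$ on $\ell^2$, with $\|x\|\le\|x\|_2\le(1+\varepsilon)\|x\|$, such that the conclusion of Theorem 3.3 holds in $(\ell^2,\|\cdot\|)$ for every admissible sequence.*

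**Proof.** For $1\le r\le2$, let $Y_r$ be the plane whose dual norm is $(\|f\|_2^2+\varepsilon\|f\|_r^2)^{1/2}$. The norm of $Y_r$ satisfies the stated bounds. Half the square of the dual norm is 1-strongly convex for the Euclidean norm. Its conjugate $\frac12\|\cdot\|_{Y_r}^2$ therefore has a 1-Lipschitz gradient for the Euclidean norm.

The dual norm is smooth exactly when $r>1$. Thus $Y_r$ is strictly convex for $r>1$, while the unit sphere of $Y_1$ contains a segment. The norms of $Y_r$ converge to that of $Y_1$ as $r\to1$, so $Y:=(\bigoplus_{n\ge1}Y_{1+1/n})_2$ is not uniformly convex.

Theorem 3.3 applies to $\ell^2(Y)$, which is $\ell^2$ with a norm satisfying the stated bounds. This norm is 2-uniformly smooth by the uniform Lipschitz bound above. It is locally uniformly convex because that property passes to $\ell^2$-sums [10]. ∎

With several rotations in each block, the lower bound can be obtained at every large $k$.

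**Theorem 3.5.** *Let $\{\alpha_k\}$ be admissible. In the reflexive space $X=(\bigoplus_{n\ge1}\ell^\infty_n)_2$ there are a bounded closed convex set $C$, a nonexpansive mapping $T:C\to C$ with a fixed point, and $x_0\in C$ such that (1.1) satisfies*

$$\|x_k-Tx_k\|\ge\frac1{256\sqrt{\sigma_k}}\quad\text{for all large }k .$$

**Proof.** Take $p=2$, so that $\delta=1/32$. We carry out two constructions, marking the second with primes. The thresholds in Lemma 3.2(i) may be increased at will.

Bring both constructions to stage $1$, with $k_1<k_1'$. Given $k_j<k_j'$, advance the first with $I_j:=\{k_j,\ldots,k_j'\}$ and choose $k_{j+1}>k_j'$. Then advance the second with $I_j':=\{k_j',\ldots,k_{j+1}\}$ and choose $k'_{j+1}>k_{j+1}$. The sets $I_j$ and $I_j'$ together cover all $k\ge k_1$.

Let $B_j$ have one complex coordinate $e^{(k)}$, with multiplier $\omega_k$, for each $k\in I_j$. Give it the norm

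$$N_j(m,e):=\max\Big\{|m|,\ \max_{k\in I_j}\ \max_{1\le l\le n_k}|\operatorname{Re}(\omega_k^le^{(k)})|\Big\}.$$

This norm is $\gamma_j$-flat, is preserved by $R_j$, and is at least $|e|/2$. Moreover, $B_j$ embeds isometrically in $\ell^\infty_n$ for all large $n$. Define $B_j'$ in the same way.

Then $Z\oplus_2Z'$ embeds linearly and isometrically in $X$. By (3.5), the product of the two mappings (3.3) has residual at least $\delta/(8\sqrt{\sigma_k})$ for every $k\ge k_1$. ∎

**Remark 3.6.**

(a) Theorem 3.3 also applies to $L^p([0,1];Y)$, which contains $\ell^p(Y)$ isometrically. Both spaces are uniformly convex when $Y$ is [6]. So if the conclusion of [11, Theorem 3.1] holds in either space, even just for $\alpha_k=1/2$, that space must be uniformly convex.

(b) The converse implication is not treated here. When the modulus of convexity has power type 2, the proof in [11] carries over by means of the inequalities in [12].

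(c) By Remark 2.2, no linear nonexpansive mapping can play the role of $T$ in Corollary 3.4 or Theorem 3.5. We know of no earlier counterexample to (1.2) in a reflexive space.

## 4. Equivalent norms

An arbitrary Banach space need not contain an $\ell^p$-sum. We therefore use a second construction, which requires only a basic sequence.

**Theorem 4.1.** *Let $(X,\|\cdot\|_0)$ be an infinite-dimensional Banach space and let $\{\alpha_k\}$ be admissible. Then there are an equivalent norm $\|\cdot\|$ on $X$, not depending on $\{\alpha_k\}$, a bounded closed convex set $C$, a $\|\cdot\|$-nonexpansive mapping $T:C\to C$ with a fixed point, and $x_0\in C$ such that (1.1) satisfies $\limsup_k\sqrt{\sigma_k}\|x_k-Tx_k\|>0$.*

**Proof.** *The norm.* The space $X$ contains a normalised basic sequence $\{u_i\}$ [9, Theorem 1.a.5]. Let $E$ be its closed linear span, and write $x\in E$ as

$$x=\frac1{32}\sum_{j\ge0}\big(m_ju_{3j}+(\operatorname{Re}e_j)u_{3j+1}+(\operatorname{Im}e_j)u_{3j+2}\big).$$

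Call the $j$th term, including the factor $1/32$, the $j$th block. Let $Q_j$ delete the blocks with index less than $j$. The operators $Q_j$ and the coordinate functionals are uniformly bounded. Put

$$\mu_j(x):=\max\{|m_h|+|e_i|:0\le h\le i\le j\},$$

with $\mu_j:=0$ for $j<0$. The $j$th block has $\|\cdot\|_0$-norm at most $\mu_j(x)/16$. Define

$$M_j:=\max\{\mu_j,\tfrac12\mu_{j+1}\},\qquad\nu_j(x):=M_j(x)+\|Q_{j+2}x\|_0,\qquad\|x\|:=\sup_{j\ge-2}\nu_j(x).$$

Then $\|x\|_0\le\|x\|\le A\|x\|_0$ on $E$ for some $A$. The formula $\inf_{y\in E}\{\|y\|+A\|x-y\|_0\}$ extends this norm to an equivalent norm on $X$.

*The mapping.* Define $U_i,V_i:E\to E$ as follows. Both first apply $Q_i$. Then $U_i$ replaces $m_{i+1}$ by $\max\{m_i,m_{i+1}\}$, whereas $V_i$ replaces $(m_i,e_i)$ by $(0,e_i+m_i)$.

Let $W$ be $U_i$ or $V_i$, and put $y:=x-x'$ and $w:=Wx-Wx'$. The definitions give $\mu_j(w)\le\mu_j(y)$ for all $j$, and $Q_{i+2}w=Q_{i+2}y$. Hence $\nu_j(w)\le\|y\|$ for $j\ge i$. For $j<i$ we have $\mu_j(w)=0$, and so

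$$\begin{aligned}\nu_j(w)&\le\tfrac12\mu_i(y)+\tfrac1{16}\big(\mu_i(y)+\mu_{i+1}(y)+\mu_{i+2}(y)\big)+\|Q_{i+3}y\|_0\\&\le\tfrac34M_{i+1}(y)+\|Q_{i+3}y\|_0\le\|y\|-\tfrac14\mu_i(y).\end{aligned} \tag{4.1}$$

Take $\kappa_i,\lambda_i\ge0$ with $\sum_i(\kappa_i+\lambda_i)\le1$, and $\zeta_i\in\mathbb T$ with $|1-\zeta_i|\le\lambda_i$. Let $R$ multiply each $e_i$ by $\zeta_i$. It maps $E$ into $E$, because the series for $(R-I)x$ converges absolutely. Set

$$S:=I+\sum_i\kappa_i(U_i-I)+\sum_i\lambda_i(V_i-I),\qquad T:=RS .$$

The mapping $S$ is a convex combination of $I$, the $U_i$ and the $V_i$. For $w:=Sx-Sx'$ we therefore have $\mu_j(w)\le\mu_j(y)$ and, by (4.1),

$$\nu_j(w)\le\|y\|-\tfrac14\sum_{i>j}\lambda_i\mu_i(y).$$

Since $R$ preserves $M_j$,

$$\nu_j(Rw)\le\nu_j(w)+\tfrac1{16}\sum_{i\ge j+2}\lambda_i\mu_i(y)\le\|y\| .$$

So $T$ is nonexpansive, and $T0=0$. Let $x_0$ have $m_0=1$ and all other coordinates zero, and let $C:=\{x\in E:\|x\|\le\|x_0\|\}$.

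*The parameters.* With $\theta_j:=\sum_{i>j}(\kappa_i+\lambda_i)$, the $j$th block of $Tx$ has coordinates

$$(1-\lambda_j-\theta_j)m_j+\kappa_{j-1}(m_{j-1}-m_j)^+\quad\text{and}\quad\zeta_j\big((1-\theta_j)e_j+\lambda_jm_j\big), \tag{4.2}$$

where the term involving $m_{j-1}$ is absent for $j=0$. Use $m_{j,k}$, $e_{j,k}(\zeta_j)$ and $f_{j,k}(\zeta_j)$ as in Section 3. Again $0\le m_{j,k}\le1$, and the scalar recursion defines $e_{j,k}$ and $f_{j,k}$ continuously on all of $\mathbb T$.

We choose positive values for $\kappa_0,\lambda_0,\kappa_1,\lambda_1,\ldots$ in this order, treating the parameters not yet chosen as zero. By (4.2), each coordinate of $x_k$ and $Tx_k$ depends continuously on this sequence in the $\ell^1$ norm. A strict inequality involving finitely many such coordinates can thus be *secured* by imposing a small positive bound on the sum of all later parameters. Only finitely many bounds are in force at any moment, and each new parameter is taken to use at most half of every remaining allowance. We begin with the bound $1$ on the total sum, and by securing $m_{0,0}>1/2$.

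Suppose that the parameters preceding $\kappa_j$ have been chosen and that $m_{j,l}>1/2$ is secured for some $l$. Choose $\kappa_j>0$. At this point $m_{j,k}$ and $m_{j+1,k}$ are nondecreasing in $k$, and

$$\kappa_j\sum_k\alpha_k(m_{j,k}-m_{j+1,k})^+=\lim_km_{j+1,k}\le1 .$$

Since $\sum_k\alpha_k=\infty$, it follows that $\lim_km_{j+1,k}\ge\lim_km_{j,k}>1/2$. Secure $m_{j+1,l'}>1/2$ for some $l'$.

Next choose $\lambda_j>0$. By (4.2) and Lemma 2.3, $s_k:=m_{j,k}$ is now negligible. As $\theta_j=0$, we have $|f_{j,k}(\omega)-\omega e_{j,k}(\omega)|\le s_k$ and

$$\lim_ke_{j,k}(1)=\sum_k\alpha_k\lambda_jm_{j,k}\ge\sum_{k\ge l}(m_{j,k}-m_{j,k+1})=m_{j,l}>1/2 .$$

By Lemma 2.4, there is $k\ge j$ such that $|1-\omega_k|\le\lambda_j$ and

$$\sqrt{\sigma_k}\,|e_{j,k}(\omega_k)-f_{j,k}(\omega_k)|>1/4 .$$

Put $\zeta_j:=\omega_k$ and secure this inequality. This completes the inductive step.

The norm dominates the modulus of every complex coordinate. Hence the final mapping satisfies $\sqrt{\sigma_k}\|x_k-Tx_k\|>1/4$ for infinitely many $k$. ∎

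**Remark 4.2.** By Theorem 4.1 and Remark 2.2, the conclusion of [11, Theorem 3.1] holds for every equivalent norm on a Banach space if and only if that space is finite dimensional.

## 5. Smooth spaces

We finally show that the behaviour in Theorem 3.5 is impossible, for constant parameters, in the spaces of Corollary 3.4. Let $X$ be 2-uniformly smooth, and let $L\ge1$ be a Lipschitz constant of the derivative $J$ of $\Phi:=\frac12\|\cdot\|^2$. We use the standard inequalities

$$\frac1{2L}\|Ja-Jb\|^2\le\Phi(a)-\Phi(b)-\langle Jb,a-b\rangle\le\frac L2\|a-b\|^2. \tag{5.1}$$

The second follows by integration. For the first, apply the second at $a$ to $\Phi-\langle Jb,\cdot\rangle$, which is minimised at $b$, and minimise the resulting quadratic upper bound.

Let $\alpha_k=\alpha\in(0,1)$ and $S:=(1-\alpha)I+\alpha T$. After intersecting $C$ with a ball about a fixed point and rescaling, we may assume that $\operatorname{diam}(C)\le1$. For $t\ge1$, define

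$$D(k,t):=\inf_{y\in C}\{\|x_k-y\|+t\|y-Sy\|\}.$$

Taking $y\in\mathrm{Fix}(T)$ shows that $D\le1$. Replacing $y$ by $Sy$ shows that $D$ is nonincreasing in $k$. Part (i) of the next lemma is a variant of the random walk argument in [4].

**Lemma 5.1.**

(i) *There is a constant $c_\alpha$ such that $\sqrt k\,\|x_{3k}-Tx_{3k}\|\le c_\alpha D(k,\sqrt k)$ for all $k\ge1$.*

(ii) *If $n\ge1$, $u\in C$ and $\|x_i-u\|\le r$ for $k\le i\le k+n$, then $D(k+n,t)\le r+2\sqrt{t/n}$.*

(iii) *If $\{z_i\}$ is the difference of two orbits of $S$, then $\sum_i\|Jz_{i+1}-Jz_i\|^2\le L/(1-\alpha)$.*

**Proof.** (i) Put $\beta:=\alpha(1-\alpha)$ and $d_i(h):=\|x_{i+h}-x_i\|$, which is nonincreasing in $i$. Two steps of (1.1) give

$$\begin{aligned}x_{i+h+2}-x_{i+2}={}&(1-\alpha)^2(x_{i+h}-x_i)+\alpha^2(Tx_{i+h+1}-Tx_{i+1})\\&+\beta(Tx_{i+h+1}-Tx_i)+\beta(Tx_{i+h}-Tx_{i+1}).\end{aligned}$$

Therefore

$$d_{i+2}(h)\le(1-2\beta)d_i(h)+\beta d_i(h+1)+\beta d_i(h-1)\qquad(h\ge1),$$

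while $d_i(0)=0$. Consider the random walk which moves by $+1$ or $-1$ with probability $\beta$ each and otherwise stays in place. Let $H_k$ be this walk started at $1$ and stopped at $0$. Iterating the last inequality gives $d_{3k}(1)\le\mathbb E\,d_k(H_k)$.

We have $\mathbb EH_k=1$. By the reflection principle, $\mathbb P(H_k>0)$ is the probability that the unstopped walk started at $0$ lies in $\{0,1\}$ at time $k$. This probability is $O(1/\sqrt k)$. For $y\in C$ we also have $d_k(h)\le2\|x_k-y\|+h\|y-Sy\|$. Hence

$$\alpha\|x_{3k}-Tx_{3k}\|=d_{3k}(1)\le2\,\mathbb P(H_k>0)\|x_k-y\|+\|y-Sy\|,$$

and (i) follows.

(ii) Put $\theta:=1/\sqrt{nt}$. The contraction principle gives $y\in C$ with $y=\theta u+(1-\theta)Sy$. Then $\|y-Sy\|\le\theta$, and $\|x_{i+1}-y\|\le\theta r+(1-\theta)\|x_i-y\|$ for $k\le i<k+n$. Consequently

$$D(k+n,t)\le r+(1-\theta)^n+t\theta\le r+\frac1{n\theta}+t\theta=r+2\sqrt{t/n}.$$

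(iii) We have $z_{i+1}=(1-\alpha)z_i+\alpha w_i$ with $\|w_i\|\le\|z_i\|$. Apply the first inequality in (5.1) with $b=z_{i+1}$, once for $a=z_i$ and once for $a=w_i$. Adding with weights $1-\alpha$ and $\alpha$ gives

$$\frac{1-\alpha}{2L}\|Jz_{i+1}-Jz_i\|^2\le\Phi(z_i)-\Phi(z_{i+1}).$$

Sum over $i$ and use $\Phi(z_i)\le1/2$. ∎

**Theorem 5.2.** *Let $C$ be a closed convex subset of a 2-uniformly smooth Banach space, let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $\alpha_k=\alpha\in(0,1)$. Then every sequence generated by (1.1) satisfies*

$$\sum_{k=1}^n\|x_k-Tx_k\|^2=o(\log n). \tag{5.2}$$

*In particular, for each $\varepsilon>0$, the set $F_\varepsilon:=\{k\ge1:\sqrt k\,\|x_k-Tx_k\|>\varepsilon\}$ has logarithmic density zero, that is, $\sum_{k\in F_\varepsilon,\,k\le n}1/k=o(\log n)$.*

**Proof.** For $f\in\mathbb N$, put

$$a_j(f):=D(4^j,2^{j+f}),\qquad a(f):=\limsup_{n\to\infty}\frac1n\sum_{j=1}^na_j(f),\qquad a^*:=\sup_fa(f)\le1 .$$

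We show that $a^*\le\kappa a^*$, where $\kappa:=\sqrt{1-1/L}<1$.

Fix $f\in\mathbb N$ and integers $g,N\ge1$ and $j\ge g$. Choose $y\in C$ with

$$\|x_{4^j}-y\|+2^{j+2N}\|y-Sy\|\le a_j(2N)+1/N\le2 .$$

For $i\ge4^j$, let $y_i:=S^{i-4^j}y$ and $z_i:=x_i-y_i$. The norms $\|z_i\|$ are nonincreasing, and

$$\|z_i\|\le\min\{1,a_j(2N)+1/N\},\qquad\|y_{i+1}-y_i\|\le2^{1-j-2N}. \tag{5.3}$$

For $j\le l<j+N$, let $E_l$ be the sum of $\|Jz_{i+1}-Jz_i\|^2$ over $4^l\le i<4^{l+1}$. Divide this range into intervals of length $n:=2^{l+g}$. One of them, say $k\le i<k+n$, contributes at most $nE_l/4^l$. By the Cauchy–Schwarz inequality,

$$\|Jz_i-Jz_k\|\le2^g\sqrt{E_l}\qquad(k\le i\le k+n).$$

For these $i$, the second inequality in (5.1) and $\langle Jz_k,z_k\rangle=\|z_k\|^2$ give

$$\Big\|z_i-\frac{z_k}L\Big\|^2\le\|z_i\|^2-\frac2L\langle Jz_i,z_k\rangle+\frac1L\|z_k\|^2\le\kappa^2\|z_k\|^2+2^{g+1}\sqrt{E_l}.$$

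The point $u:=y_k+z_k/L$ belongs to $C$, and $x_i-u=(z_i-z_k/L)+(y_i-y_k)$. By (5.3),

$$\|x_i-u\|\le\kappa a_j(2N)+N^{-1}+2^gE_l^{1/4}+2^{g-N}\qquad(k\le i\le k+n).$$

Since $k+n\le4^{l+1}$, Lemma 5.1(ii) with $t=2^{l+1+f}$ yields

$$a_{l+1}(f)\le\kappa a_j(2N)+N^{-1}+2^gE_l^{1/4}+2^{g-N}+2^{(3+f-g)/2}.$$

Average over $l$, using concavity and Lemma 5.1(iii):

$$\frac1N\sum_{l=j}^{j+N-1}a_{l+1}(f)\le\kappa a_j(2N)+\frac1N+2^g\Big(\frac L{(1-\alpha)N}\Big)^{1/4}+2^{g-N}+2^{(3+f-g)/2}.$$

Now take upper Cesàro limits in $j$. The left side gives $a(f)$, because the sequence $\{a_j(f)\}_j$ is bounded. The first term on the right gives at most $\kappa a^*$. Letting $N\to\infty$ and then $g\to\infty$, we obtain $a(f)\le\kappa a^*$. As $f$ was arbitrary, $a^*=0$.

The residual equals $d_k(1)/\alpha$, so it is nonincreasing. By Lemma 5.1(i) and $a_j(0)\le1$,

$$\sum_{4^{j+1}\le k<4^{j+2}}\|x_k-Tx_k\|^2\le12c_\alpha^2\,a_j(0).$$

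Since $a(0)=0$, summation over $j$ proves (5.2). The last assertion follows because $\varepsilon^2/k\le\|x_k-Tx_k\|^2$ for $k\in F_\varepsilon$. ∎

**Remark 5.3.**

(a) For a constant parameter in $(0,1)$, the sum in (5.2) is bounded in Hilbert spaces [11] and is $O(\log n)$ in all Banach spaces [1]. Theorem 3.5 shows that the order $\log n$ occurs in a reflexive space. Thus reflexivity cannot replace smoothness in Theorem 5.2.

(b) For a constant parameter in $(0,1)$, the orbit in Corollary 3.4 satisfies

$$0=\liminf_{k\to\infty}\sqrt k\,\|x_k-Tx_k\|<\limsup_{k\to\infty}\sqrt k\,\|x_k-Tx_k\|<\infty .$$

So the exceptional sets $F_\varepsilon$ in Theorem 5.2 can be infinite.
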